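# Maximal Correlation Functions: Wishart, Negative Multinomial, and Hyperbolic

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The dependence between the parameter and the data of a Bayesian model can sometimes be resolved into orthogonal polynomials. For the scalar Gaussian, Poisson, and binomial likelihoods with conjugate priors, [Makur, n.d.] shows that the singular vectors of the conditional expectation operator are Hermite, Laguerre and Meixner, and Jacobi and Hahn polynomials. The argument needs all moments to be finite and the operator to be compact. It therefore excludes the other three quadratic variance families of [Morris, 1982]. It also excludes one of the most familiar multivariate models, a Gaussian sample with an inverse Wishart prior on its covariance.

In this report, we remove the moment and compactness assumptions and work in every dimension. We treat all simple quadratic families on $\mathbb R^d$ and all Wishart families on irreducible symmetric cones, under every proper conjugate prior of Diaconis–Ylvisaker form. In the heavy-tailed cases, we prove that the spectrum is an explicit interval together with finitely many explicit eigenvalues. Every singular vector at or above the edge of the interval is a polynomial. This determines the maximal correlation and all functions that attain it.

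For example, take $N$ samples from $\mathcal N(0,\Sigma)$ on $\mathbb R^m$, where $\Sigma$ is inverse Wishart with $\nu>m-1$ degrees of freedom, and put $a=(\nu-m+1)/2$. The maximal correlation between $\Sigma$ and the sample satisfies:

$$\rho_{\max}^2=\frac{N}{N+\nu-m-1}\quad\text{if } a>2,\qquad\qquad \rho_{\max}^2=\frac{\Gamma\big(\frac{N+a}{2}\big)^2}{\Gamma\big(\frac N2\big)\Gamma\big(\frac N2+a\big)}\quad\text{if } a\le 2.$$

In the second case, no pair of functions attains it.

The light-tailed cases are known: see [Diaconis et al., 2008], [Letac, 2008], and [Makur and Zheng, 2017] for scalars, and [Khare and Zhou, 2009] for multinomial and Gaussian vectors. For heavy-tailed scalar models, [Diaconis et al., 2010] obtains Gibbs sampler convergence rates from a linear eigenfunction and a monotone coupling. The closest spectral result that we know is [Kalvoda and Šťovíček, 2016]. The weighted Hankel matrices diagonalized there are, up to normalization, our operator for the scalar negative binomial family, so that case is not new. Spectra of a similar shape occur for Hankel operators [Yafaev, 2010], for heavy-tailed Pearson diffusions [Avram et al., 2013], and for invariant operators on line bundles over symmetric domains [Shimeno, 1994], [Zhang, 2000]. We do not use those results. Our contribution is the multivariate and matrix-valued theory.

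Our proof uses a duality of Markov chains in the sense surveyed in [Jansen and Kurt, 2014], which leads to a killed multiplicative random walk. Such walks underlie the random recursions of [Kesten, 1973], and a matrix beta version is studied in [Arista et al., 2024]. Sections II and III give the definitions and the main theorem. Sections IV, V, and VI treat the Wishart, negative multinomial, and hyperbolic cases.

## II. Maximal Correlation Functions

**Definition 1** (Maximal Correlation [Rényi, 1959])**.** The maximal correlation $\rho_{\max}(X;Y)$ is the supremum of $\mathbb E[f(X)g(Y)]$ over real functions $f(X)$ and $g(Y)$ with zero mean and unit variance.

Define $C:\mathcal L^2(\mathbb P_X)\to\mathcal L^2(\mathbb P_Y)$ by $Cf=\mathbb E[f(X)|Y]$. Its adjoint is $C^*g=\mathbb E[g(Y)|X]$. We study the positive self-adjoint contraction:

$$K\triangleq CC^*,\qquad (Kg)(y)=\mathbb E[g(Y')\,|\,Y=y],$$

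where $Y'$ is a copy of $Y$ that is conditionally independent of $Y$ given $X$. Thus $K$ is the transition operator of the $Y$-component of the Gibbs sampler. We complexify the Hilbert spaces when convenient.

By the Cauchy–Schwarz inequality, $\rho_{\max}^2$ is the top of the spectrum of $K$ on the zero mean functions. When $\rho_{\max}>0$, the maximizers are the pairs $(C^*g/\rho_{\max},\,g)$, where $g$ is a normalized zero mean eigenfunction with eigenvalue $\rho_{\max}^2$. Without compactness, there may be no such eigenfunction.

## III. Natural Exponential Families and Conjugate Priors

**Definition 2** (Natural Exponential Family)**.** Let $\mu$ be a measure on $\mathbb R^d$ that is not carried by an affine hyperplane. Suppose that $\alpha(\theta)=\log\int e^{\theta\cdot y}\,d\mu(y)$ is finite on a set with non-empty interior $\Theta$. Given $\theta\in\Theta$, let $Y$ have law $e^{\theta\cdot y-\alpha(\theta)}d\mu(y)$. The *mean parameter* is $X=\nabla\alpha(\theta)$, and the *variance function* is $V(X)=\nabla^2\alpha(\theta)$.

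**Definition 3** (Conjugate Prior [Diaconis and Ylvisaker, 1979])**.** A *proper conjugate prior* is a Lebesgue probability density on $\Theta$ proportional to $e^{\theta\cdot y_0-n\alpha(\theta)}$, where $y_0\in\mathbb R^d$ and $n\in\mathbb R$.

The posterior has hyper-parameters $(y_0+Y,\,n+1)$. Since $X$ determines $\theta$, we use the two interchangeably.

### A. The Two Classes of Likelihoods

A family is *simple quadratic* if $V(x)-vxx^T$ is affine in $x$ for some real $v$. By [Casalis, 1996], after an invertible affine change of $Y$, such a family is multinomial with $-1/v$ trials if $v<0$, and a product of Poisson and Gaussian families if $v=0$. In these cases, the conjugate priors are Dirichlet laws or products of gamma and Gaussian laws, and $n>0$. If $v>0$, then $\alpha=-r\log\varphi$ on $\Theta=\{\varphi>0\}$, where $r=1/v$ and $\varphi$ is one of:

$$\varphi(\theta)=1-\sum_{i\le d}e^{\theta_i},\tag{1}$$

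$$\varphi(\theta)=-\theta_{j+1}-\frac12\sum_{i>j+1}\theta_i^2-\sum_{i\le j}e^{\theta_i}\qquad(0\le j<d),\tag{2}$$

$$\varphi(\theta)=\cos\theta_d-\sum_{i<d}e^{\theta_i}\qquad(|\theta_d|<\pi/2).\tag{3}$$

For $d=1$, these give the negative binomial, gamma, and hyperbolic secant families.

For the second class, let $\Omega$ be the cone of a simple Euclidean Jordan algebra of rank $m$ and Peirce constant $\beta$. The positive definite real $m\times m$ matrices form the example with $\beta=1$. The *Wishart family* has $\alpha=-r\log\varphi$ with $\varphi(\theta)=\det(-\theta)$ on $\Theta=-\Omega$. It exists exactly for:

$$r\in\{\beta/2,\,2\beta/2,\dots,(m-1)\beta/2\}\cup\big((m-1)\beta/2,\infty\big),$$

and we allow all these values, including the singular ones. We again put $v=1/r$. Products of Wishart families exhaust the homogeneous quadratic variance functions [Casalis, 1991].

When $v>0$, the conjugate prior is proportional to $e^{\theta\cdot y_0}\varphi(\theta)^{a-1}$, where:

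$$a\triangleq 1+n/v.$$

The posterior replaces $(y_0,a)$ by $(z,p)\triangleq(y_0+Y,\,r+a)$. Sections IV–VI begin by describing these laws explicitly. Those descriptions show that the prior is proper exactly when $a>0$ and $y_0$ is interior to the convex hull of the support of $\mu$. They also show that:

$$\mathbb P(|X|>t)=O(t^{-a}).\tag{4}$$

When $v\le0$, all moments are finite and we set $a=\infty$.

### B. The Main Theorem

We sort polynomials by a *type* $\kappa$, which carries a list of *contents* $\delta$.

- For a simple quadratic family, $\kappa=(\kappa_1)$ is a non-negative integer. The space $\mathcal P_\kappa$ consists of the homogeneous polynomials of degree $\kappa_1$, and the contents are $0,\dots,\kappa_1-1$.
- For a Wishart family, $\kappa=(\kappa_1\ge\dots\ge\kappa_m\ge0)$ is a partition. The space $\mathcal P_\kappa$ is the irreducible space of homogeneous polynomials of degree $\sum_i\kappa_i$ recalled in Section IV. The contents are $l-(i-1)\beta/2$ for $1\le i\le m$ and $0\le l<\kappa_i$.

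Call $\kappa$ *admissible* if $\kappa_1<a/2$, and let $\mathcal P$ be the sum of the admissible spaces $\mathcal P_\kappa$. We will see that its members are square integrable as functions of either $X$ or $Y$. For $q\in\mathcal P_\kappa$, let $q^X\in\mathcal L^2(\mathbb P_X)$ and $q^Y\in\mathcal L^2(\mathbb P_Y)$ be the components of $q$ orthogonal to the members of $\mathcal P$ of smaller degree. Finally, define:

$$\sigma_\kappa^2\triangleq\prod_{\delta}\frac{1+v\delta}{n+1-v\delta},\qquad\qquad \sigma_*^2\triangleq\frac{\Gamma(r+a/2)^2}{\Gamma(r)\Gamma(r+a)}\quad(v>0),\tag{5}$$

where the product is over the contents of $\kappa$.

**Theorem 1** (Spectrum and Maximal Correlation)**.** *Consider a simple quadratic or Wishart likelihood with any proper conjugate prior.*

1) *Let $\kappa$ be admissible and $0\ne q\in\mathcal P_\kappa$. If $\sigma_\kappa>0$, then $q^X$ and $q^Y$, once normalized, are a pair of singular vectors of $C$ with singular value $\sigma_\kappa$. If $\sigma_\kappa=0$, then $q^Y=Cq^X=0$.*

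2) *If $v\le0$, then $\mathcal P$ is dense in both Hilbert spaces. If $v>0$, the restriction of $K$ to $\mathcal P^\perp\subset\mathcal L^2(\mathbb P_Y)$ has spectrum $[0,\sigma_*^2]$, and $\sigma_*^2$ is not an eigenvalue of this restriction.*

3) *If $a>2$, then $\rho_{\max}(X;Y)=(n+1)^{-1/2}$, and the maximizers are exactly the standardizations of the pairs $(u\cdot X,\,u\cdot Y)$ with $u\neq0$. If $a\le2$, then $\rho_{\max}(X;Y)=\sigma_*$, and there is no maximizer.*

The Hermite, Laguerre, and Jacobi theorems of [Makur, n.d.] are the case $d=1$, $v\le0$. The geometric likelihood with uniform prior, used there to illustrate the failure of the polynomial method, has $r=a=1$ and $\rho_{\max}=\sqrt\pi/2$. The Gaussian example of Section I has $r=N/2$. For a product of the above families, the conjugate prior factorizes and $K$ is a tensor product, so Theorem 1 also determines its spectrum.

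We first prove Theorem 1 up to the statements deferred to Theorems 2, 4, and 5.

*Proof.* The first part rests on the following relations for admissible $\kappa$ and $q\in\mathcal P_\kappa$:

$$C^*q=\prod_\delta(1+v\delta)\,q+\cdots,\qquad Cq=\prod_\delta(n+1-v\delta)^{-1}q+\cdots.\tag{6}$$

The dots denote members of $\mathcal P$ of smaller degree. Theorem 2 proves (6) for Wishart families. Here we prove it for simple quadratic families.

Let $D_i=\partial/\partial\theta_i=\sum_lV_{il}(X)\,\partial/\partial X_l$. If $q$ has degree $k$, then $D_iq-vkX_iq$ has degree at most $k$. Moreover:

$$C^*(y_iq)=(D_i+X_i)C^*q,\qquad (y_i+y_{0i})\,Cq=C\big(((n+1)X_i-D_i)q\big).\tag{7}$$

The first identity follows by differentiating the likelihood. The second is integration by parts under the posterior, and it holds whenever the posterior has a finite moment of order $k+1$. To justify it, insert a smooth compactly supported cutoff $\chi(X/R)$ with $\chi=1$ on the unit ball. The cutoff vanishes near the finite boundary of $\Theta$, where $|X|\to\infty$. Its $\theta$-gradient is $O(1+|X|)$ and is supported in $\{|X|\geq R\}$, so the error vanishes as $R\to\infty$. By (4), the posterior has all moments of order less than $r+a$ when $v>0$. Induction on the degree now gives (6).

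The first identity in (7) also gives $\mathbb E[|Y|^{2k}|X]\le \mathrm{const}\cdot(1+|X|)^{2k}$ for every $k$. When $v>0$, take $2k>a$ and combine the conditional Markov inequality with (4) to get:

$$\mathbb P(|Y|>t)=O(t^{-a}).\tag{8}$$

Hence polynomials of degree less than $a/2$ are square integrable in both variables.

Now consider either class. By (6) and adjointness, $Cq^X$ and $C^*q^Y$ are orthogonal to the members of $\mathcal P$ of smaller degree. Therefore:

$$Cq^X=\prod_\delta(n+1-v\delta)^{-1}q^Y,\qquad C^*q^Y=\prod_\delta(1+v\delta)\,q^X.$$

Since $X$ has a density, $q^X\ne0$. These relations and the identity $\langle Cq^X,q^Y\rangle=\langle q^X,C^*q^Y\rangle$ prove part 1.

If $v\le0$, both marginals have a finite exponential moment, so polynomials are dense. For $v>0$, part 2 is contained in Theorems 2, 4, and 5.

For part 3, note that the functions $q^Y$ span $\mathcal P$ in $\mathcal L^2(\mathbb P_Y)$. If $a\le2$, then $\mathcal P$ consists of the constants, and the claim follows from part 2. Suppose $a>2$. The linear type has $\sigma_\kappa^2=1/(n+1)$. For every other non-zero admissible type, the product (5) either vanishes or contains this factor together with further factors in $(0,1)$. Indeed, for $v>0$ the inequality $1+v\delta<n+1-v\delta$ is equivalent to $2\delta<a-1$, which admissibility guarantees.

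It remains to compare with $\sigma_*$ when $v>0$. The function $s\mapsto\Gamma(r+s)\Gamma(r+a-s)/(\Gamma(r)\Gamma(r+a))$ is strictly log-convex and symmetric about $a/2$. Its value $1/(n+1)$ at $s=1$ therefore exceeds its value $\sigma_*^2$ at $s=a/2$. Part 3 follows. ∎

## IV. The Wishart Case

Write $x=-\theta$, so that $X=rx^{-1}$. Let $e$ be the identity, let $u\cdot y=\operatorname{tr}(uy)$, and let $c_1,\dots,c_m$ be a Jordan frame. Let $G$ be the identity component of the linear automorphism group of $\Omega$.

For $u\in\overline\Omega$, let $g_u$ be the quadratic representation of $u^{1/2}$. For matrices, $g_uy=u^{1/2}yu^{1/2}$. The map $g_u$ is self-adjoint, satisfies $g_ue=u$, and lies in $G$ when $u\in\Omega$. The stabilizer $G_e$ of $e$ acts orthogonally and is transitive on primitive idempotents. Every element of $G$ has a polar decomposition $kg_u$ with $k\in G_e$.

Let $\Delta_s=\prod_i\Delta_i^{s_i-s_{i+1}}$, where the $\Delta_i$ are the principal minors and $s_{m+1}=0$. Write $(t)_\kappa=\prod_\delta(t+\delta)$. We use four facts from [Faraut and Korányi, 1994, Chapters VII, XI, and XII].

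1) The spaces $\mathcal P_\kappa=\operatorname{span}\{\Delta_\kappa\circ g:g\in G\}$ are irreducible and pairwise inequivalent under $G$. Their direct sum is the space of all polynomials.

2) For $q\in\mathcal P_\kappa$, we have $\mathbb E[q(Y)|x]=(r)_\kappa\,q(x^{-1})$.

3) The function $e^{-z\cdot x}\det(x)^{p-1}$ is integrable on $\Omega$ exactly when $z\in\Omega$ and $p>0$. Under the resulting probability law, if $s_i<p+(i-1)\beta/2$ for all $i$, then:
$$\mathbb E[\Delta_s(x^{-1})]=\Delta_s(z)\prod_{i=1}^m\frac{\Gamma(p+(i-1)\beta/2-s_i)}{\Gamma(p+(i-1)\beta/2)}.\tag{9}$$

4) For an integer $J\geq0$, the $\mathcal P_\kappa$-component of $\det(e-y)^J$ is $(-J)_\kappa$ times a non-zero polynomial.

After applying an element of $G$, we may assume that $y_0=e$.

From now on, $\gamma_t$ denotes a gamma variable with shape $t$ and rate one, and distinct gamma variables are independent. Taking $s=(s_1,0,\dots,0)$ in (9) shows that $x^{-1}\cdot c$ has the law of $(z\cdot c)/\gamma_p$ for every primitive idempotent $c$. Given $x$, the Laplace transform shows that $Y\cdot c$ has the law of $(x^{-1}\cdot c)\gamma_r$. Summing over the frame proves (4) and (8).

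**Theorem 2** (Wishart Spectrum)**.** *For every Wishart likelihood and proper conjugate prior, $\mathcal P$ is contained in both Hilbert spaces and (6) holds. The restriction of $K$ to $\mathcal P^\perp$ has spectrum $[0,\sigma_*^2]$, and $\sigma_*^2$ is not an eigenvalue of this restriction.*

In rank two and higher, polynomial eigenvalues can lie inside the interval. For real $2\times2$ matrices with $r=1$ and $a=3$, the linear type has $\sigma_\kappa^2=1/3$ and the edge is $\sigma_*^2=3\pi/32$. The determinant type $\kappa=(1,1)$ has $\sigma_\kappa^2=1/21$.

The proof uses a general criterion, which takes the place of the conditional moment conditions of [Makur, n.d.] when the polynomials are incomplete. Define:

$$B\triangleq\gamma_r/\gamma_{r+a},\qquad e_w(y)\triangleq e^{w\cdot y},\qquad \Psi_A(t)\triangleq t^{a/2}\big(A+\log^+(1/t)\big),\quad\Psi_A(0)=0.$$

Then $\mathbb E[B^{a/2}]=\sigma_*^2$. For $A\ge2/a$, the function $\Psi_A$ is increasing, and $\Psi_A(\lambda t)\le\lambda^{a/2}\Psi_A(t)$ for $\lambda\ge1$.

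**Theorem 3** (Dual Kernel Conditions)**.** *Let $r,a>0$ and assume (8). Let $\mathcal P$ be a finite dimensional $K$-invariant subspace containing all polynomials of degree less than $a/2$. Assume the following.*

1) *(Duality) There is a Borel set $\mathcal W\subset\mathbb C^d$ such that $\operatorname{Re}(w\cdot Y)\le0$ almost surely for each $w\in\mathcal W$, and the functions $e_w$ span a dense subspace. There is a complex kernel $Q$ on $\mathcal W$, of total variation at most one, with $Ke_w=\int e_{w'}\,Q(w,dw')$.*

2) *(Domination) There are measurable functions $\eta_1,\dots,\eta_L\ge0$ on $\mathcal W$, with maximum $\eta$, such that $|w|\le\mathrm{const}\cdot\eta(w)$ whenever $\eta(w)\le1/4$. There is $c_0\in(0,1)$ such that, for all $i$, $w$, and $A\ge2/a$:*
$$\int\Psi_A(\eta_i(w'))\,|Q|(w,dw')\le\mathbb E\Big[\Psi_A(B\eta_i(w))\big(1-c_0\mathbf 1\{B\eta_i(w)\ge1\}\big)\Big].\tag{10}$$

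3) *(Scaling) There is a linear functional $S$ such that the law of $S(Y')$ given $Y$ depends only on $s=S(Y)$. Under this law, $S(Y')/s\to B$ in distribution as $s\to+\infty$. The variable $S(Y)$ has a density, or a pmf on the integers, asymptotic to a positive multiple of $s^{-a-1}$ as $s\to+\infty$.*

*Then the restriction of $K$ to $\mathcal P^\perp$ has spectrum $[0,\sigma_*^2]$, and $\sigma_*^2$ is not an eigenvalue of this restriction.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal P^\perp$. It commutes with $K$.

*Step 1: Polynomial approximation.* Let $J$ be the integer with $J<a/2\le J+1$. For $\operatorname{Re}u\le0$, the degree $J$ Taylor remainder of $e^u$ is at most $2\min\{|u|^J,|u|^{J+1}\}$. For $0<t\le1/4$, integrating the tail bound (8) gives:

$$\mathbb E\big[\min\{(t|Y|)^{2J},(t|Y|)^{2J+2}\}\big]\le\mathrm{const}\cdot t^a\Big(1+\int_t^1u^{2J+1-a}du+\int_1^\infty u^{2J-1-a}du\Big).$$

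The right side is $O(t^a\log(1/t))$. Since also $|e_w|\le1$, we obtain, with $\eta=\eta(w)$:

$$\|\Pi e_w\|\le\mathrm{const}\cdot\min\Big\{1,\ \eta^{a/2}\big(1+\log^+(1/\eta)\big)^{1/2}\Big\}.\tag{11}$$

If $\eta(w)=0$, then $w=0$ and $\Pi e_w=0$.

*Step 2: A strictly superharmonic function.* Tilt the law of $B$ by $B^{a/2}/\sigma_*^2$. The result is the law of a ratio $\tilde B$ of two independent gamma variables, both of shape $r+a/2$. So $\log\tilde B$ is symmetric, and $\mathbb P(\tilde B\ge u)$ is comparable to $u^{-r-a/2}$ for $u\ge1$.

Put $\pi(t)=\mathbb P(\tilde Bt\ge1)>0$. We claim that for some constant $A_0$ and all $t>0$:

$$\mathbb E\big[\log^+(1/(\tilde Bt))\big]-\log^+(1/t)\le A_0\,\pi(t).$$

For $t\le1$, the left side equals $\mathbb E[\log^+(\tilde Bt)]=\int_1^\infty\mathbb P(\tilde B\ge u/t)\,du/u$, and the power tail gives the bound. For $t\ge1$, the left side is bounded and $\pi(t)\ge1/2$.

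Fix $A\ge\max\{2/a,\,(A_0+1)/c_0\}$. With $t=\eta_i(w)>0$, the right side of (10) equals:

$$\sigma_*^2\,t^{a/2}\Big(A+\mathbb E\big[\log^+(1/(\tilde Bt))\big]-c_0A\,\pi(t)\Big)\le\sigma_*^2\big(\Psi_A(t)-t^{a/2}\pi(t)\big).$$

It vanishes when $t=0$. Hence $\Phi\triangleq\sum_i\Psi_A\circ\eta_i$ satisfies:

$$|Q|\Phi\le\sigma_*^2\big(\Phi-\eta^{a/2}\pi(\eta)\big).\tag{12}$$

By (11), the ratio $\|\Pi e_w\|/\Phi(w)$ is bounded. It tends to zero uniformly as $\eta(w)\to0$ and as $\eta(w)\to\infty$.

*Step 3: The upper bound.* Iterating the duality and using (12) gives:

$$\|K^N\Pi e_w\|\le\int\|\Pi e_{w'}\|\,|Q|^N(w,dw')\le\mathrm{const}\cdot\sigma_*^{2N}\Phi(w).$$

So the spectral projection of $K$ for $(\sigma_*^2,\infty)$ annihilates every $\Pi e_w$. These vectors span a dense subspace of $\mathcal P^\perp$, so the spectrum of the restriction lies in $[0,\sigma_*^2]$.

*Step 4: The edge.* Suppose $g\in\mathcal P^\perp$ and $Kg=\sigma_*^2g$. Then $F(w)=\mathbb E[g(Y)e_w(Y)]$ satisfies $\sigma_*^2F=QF$ and $|F(w)|\le\|g\|\,\|\Pi e_w\|$. Thus $H=\sup_{\eta>0}|F|/\Phi$ is finite, and (12) gives:

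$$|F|\le H\big(\Phi-\eta^{a/2}\pi(\eta)\big).$$

Suppose $H>0$. By Step 2, $|F|/\Phi\le H/2$ whenever $\eta$ lies outside some compact subinterval of $(0,\infty)$. Inside that subinterval, the last display and the bound $\Phi\le L\Psi_A(\eta)$ keep $|F|/\Phi$ uniformly below $H$. This contradicts the definition of $H$. So $F=0$, and hence $g=0$.

*Step 5: The interval is filled.* Run the Gibbs chain in stationarity, and let $S_N$ be the value of $S$ at time $N$. By the scaling condition, given $S_0=s\to+\infty$, the ratio $S_N/s$ converges in distribution to a product $B_1\cdots B_N$ of independent copies of $B$. Let $\psi$ be real and continuous with compact support in $(0,\infty)$, and put $g_R=R^{a/2}\psi(S/R)$. Bounded convergence gives, for each $N\ge0$:

$$\lim_{R\to\infty}\langle g_R,K^Ng_R\rangle=c_1\int_0^\infty\psi(s)\,(T^N\psi)(s)\,s^{-a-1}ds,\qquad (T\psi)(s)\triangleq\mathbb E[\psi(sB)],$$

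where $c_1>0$ is the constant in the tail of $S$.

The substitution $\psi(s)=s^{a/2}\chi(\log s)$ identifies $T$, on $\mathcal L^2(s^{-a-1}ds)$, with $\sigma_*^2$ times convolution by the law of $\log\tilde B$. Its Fourier multiplier is:

$$\frac{|\Gamma(r+a/2+\mathrm i\tau)|^2}{\Gamma(r)\Gamma(r+a)},\qquad\tau\in\mathbb R.$$

So $T$ is self-adjoint with spectrum $[0,\sigma_*^2]$. Convergence of moments on $[0,1]$ shows that the spectral measures of $K$ at $g_R$ converge weakly to $c_1$ times the spectral measure of $T$ at $\psi$. Since such $\psi$ are dense, the spectrum of $K$ contains $[0,\sigma_*^2]$. Removing the finite dimensional space $\mathcal P$ does not change this inclusion. ∎

*Proof of Theorem 2.* Let $\kappa$ be admissible. Since $\Delta_\kappa^2=\Delta_{2\kappa}$ and $2\kappa_1<a$, formula (9) shows that each $\Delta_\kappa\circ g$ is square integrable under the prior. Here we use that $g$ only changes the scale parameter of the law of $x^{-1}$. Fact 2, applied to $\Delta_{2\kappa}\circ g$, gives square integrability in $Y$.

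Fact 2 and (9), extended linearly to $\mathcal P_\kappa$, give:

$$(C^*q)(X)=\prod_\delta(1+v\delta)\,q(X),\qquad (Cq)(y)=\prod_\delta(n+1-v\delta)^{-1}q(y+e).$$

To obtain (6), we must show that $\mathcal P$ is translation invariant. Let $J$ be the largest integer less than $a/2$. We have $(-J)_\kappa\neq0$ exactly when $\kappa_1\le J$. By Facts 1 and 4, the $G$-orbit of $\det(e-y)^J$ therefore spans $\mathcal P$. So $\mathcal P$ is the span of the polynomials $\det(u-y)^J$ with $u\in\Omega$. As $\Omega$ is open, the span is unchanged if $u$ ranges over the whole algebra. This proves translation invariance, and hence (6).

We now check the conditions of Theorem 3. Let $\mathbf B$ be a draw from the likelihood when $x$ has density proportional to $e^{-e\cdot x}\det(x)^{p-1}$. By equivariance, given $Y=y$, the variable $Y'$ has the law of $g\mathbf B$ for any $g\in G$ with $ge=z=y+e$. In particular, the law of $\mathbf B$ is $G_e$-invariant. Also, $\mathbf B\cdot c$ has the law of $B$ for every primitive idempotent $c$.

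For $u\in\Omega$, write $g_zg_u=kg_b$ in polar form. Applying this map and its adjoint to $e$ gives $g_zu=kb$ and $g_uz=b$. Invariance of $\mathbf B$ then yields:

$$(Ke_{-u})(y)=\mathbb E\big[e^{-(g_zu)\cdot\mathbf B}\big]=\mathbb E\big[e^{-(g_uz)\cdot\mathbf B}\big]=\mathbb E\big[e^{-\operatorname{tr}U}\,e_{-U}(y)\big],\qquad U\triangleq g_u\mathbf B.\tag{13}$$

The identity extends to $u\in\overline\Omega$ by continuity. This is the duality condition with $\mathcal W=-\overline\Omega$. The exponentials span a dense subspace by uniqueness of Laplace transforms.

Take $\eta_i(-u)=u\cdot c_i$, so that $|u|\le\operatorname{tr}u\le m\eta$. The element $g_uc_i$ is $u\cdot c_i$ times a primitive idempotent. Hence $U\cdot c_i$ has the law of $(u\cdot c_i)B$. Since $e^{-\operatorname{tr}U}\le e^{-U\cdot c_i}$, inequality (10) holds with $c_0=1-e^{-1}$.

Finally, take $S=Y\cdot c_1$. Given $Y$, the variable $S(Y')$ has the law of $(S(Y)+1)B$. The density of $S$ is proportional to $s^{r-1}(1+s)^{-r-a}$. This verifies the scaling condition, and Theorem 3 completes the proof. ∎

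## V. The Negative Multinomial Case

We next treat (1) and (2). In case (1), set $j=d$ and ignore all coordinates beyond $j$. Put $M=X/r=-\nabla\varphi/\varphi$, and consider the density proportional to $e^{\theta\cdot z}\varphi^{p-1}$.

In case (1), the vector $(e^{\theta_1},\dots,e^{\theta_d},\varphi)$ is Dirichlet with parameters $(z,p)$. In case (2), replacing the coordinate $\theta_{j+1}$ by $\varphi$ factorizes the density into gamma and Gaussian densities. In both cases, it is integrable exactly when $p>0$ and $z_i>0$ for $i\le j+1$. Moreover:

$$M\overset{d}{=}\frac{U}{\gamma_p},\qquad U_i=\gamma_{z_i}\ \ (i\le j),\qquad U_{j+1}=z_{j+1},\qquad U_i\sim\mathcal N(z_i,z_{j+1})\ \ (i>j+1),\tag{14}$$

with all variables independent. Since $U$ has finite moments of all orders, (4) follows.

**Theorem 4** (Negative Multinomial Spectrum)**.** *For the likelihoods (1) and (2), with any $r>0$ and any proper conjugate prior, the restriction of $K$ to $\mathcal P^\perp$ has spectrum $[0,\sigma_*^2]$. The point $\sigma_*^2$ is not an eigenvalue of this restriction.*

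*Proof.* Take $w_i<0$ real for $i\le j+1$, and let the remaining coordinates of $w$ be $\mathrm i\xi$ with $\xi$ a real vector. Direct substitution gives $\varphi(\theta+w)/\varphi(\theta)=1+\zeta\cdot M$, where:

$$\zeta_i=1-e^{w_i}\ \ (i\le j),\qquad\zeta_{j+1}=-w_{j+1}+\tfrac12|\xi|^2,\qquad\zeta_i=-w_i\ \ (i>j+1).$$

In case (1), let $\mathcal W=(-\infty,0)^d$. In case (2), let $\mathcal W$ consist of the above vectors with $|\xi|\le\epsilon\zeta_{j+1}$, where $\epsilon^2=y_{0,j+1}/a$.

For each fixed $\xi$, the set $\mathcal W$ contains an open set of the real coordinates. If a function is orthogonal to all the $e_w$, analytic continuation in those coordinates shows that its Fourier–Laplace transform vanishes. So the $e_w$ span a dense subspace.

Since $\operatorname{Re}(\zeta\cdot M)\ge0$, we have $\mathbb E[e_w(Y')|\theta]=(1+\zeta\cdot M)^{-r}=\mathbb E[e^{-\gamma_r\zeta\cdot M}\,|\,\theta]$. Average over the posterior using (14), and condition on $B=\gamma_r/\gamma_p$. This gives:

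$$(Ke_w)(y)=\mathbb E\big[e^{-B\zeta\cdot U}\big]=\mathbb E\big[e^{w'\cdot y_0}\,e_{w'}(y)\big],\tag{15}$$

where:

$$w_i'=-\log(1+B\zeta_i)\ \ (i\le j),\qquad w_{j+1}'=-B\zeta_{j+1}-\tfrac12B^2|\xi|^2,\qquad\xi'=B\xi.$$

Consequently, $\zeta_i'=B\zeta_i/(1+B\zeta_i)$ for $i\le j$, and $\zeta_{j+1}'=B\zeta_{j+1}+B^2|\xi|^2$. In particular, $w'\in\mathcal W$, and the duality condition holds.

Take $\eta_i=\zeta_i$ for $i\le j+1$. These control $|w|$ when $\eta\le1/4$. For $i\le j$, we have $\eta_i'\le B\eta_i$ and $|e^{w'\cdot y_0}|\le(1+B\eta_i)^{-y_{0i}}$, which gives (10). For $i=j+1$, put $t=B\eta_{j+1}$. Then $\eta_{j+1}'\le t(1+\epsilon^2t)$, so:

$$|e^{w'\cdot y_0}|\,\Psi_A(\eta_{j+1}')\le e^{-y_{0,j+1}t}(1+\epsilon^2t)^{a/2}\,\Psi_A(t)\le e^{-y_{0,j+1}t/2}\,\Psi_A(t).$$

This gives (10) as well.

For scaling, take $S=Y_1$. If $j=0$, then $S(Y')$ has the conditional law of $(s+y_{01})B$, and the density of $S$ is proportional to $s^{r-1}(s+y_{01})^{-r-a}$. If $j\ge1$, then $S(Y')$ is conditionally a mixed Poisson variable with mean $B\gamma_{s+y_{01}}$, so $S(Y')/s\to B$. In this case:

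$$\mathbb P(S=s)\propto\frac{\Gamma(s+r)\,\Gamma(s+y_{01})}{s!\;\Gamma(s+y_{01}+r+a)}\sim s^{-a-1}.\tag{16}$$

Theorem 3 now applies. ∎

## VI. The Hyperbolic Case

It remains to treat (3). Put $u_i=e^{\theta_i}/\cos\theta_d$ for $i<d$, and write $|u|=\sum_{i<d}u_i$ and $b=\sum_{i<d}z_i$. Under the density proportional to $e^{\theta\cdot z}\varphi^{p-1}$, the vector $(u,1-|u|)$ is Dirichlet with parameters $(z_1,\dots,z_{d-1},p)$. It is independent of $\theta_d$, whose density is proportional to $e^{z_d\theta_d}(\cos\theta_d)^{p+b-1}$. So the density is integrable exactly when $p>0$ and $z_i>0$ for $i<d$. Furthermore:

$$\frac Xr=\frac{(u_1,\dots,u_{d-1},\tan\theta_d)}{1-|u|}.$$

The tail of $\tan\theta_d$ is $O(t^{-p-b})$. For $d\ge2$, we have $b>0$, and the independent factor $1/(1-|u|)$ has tail $O(t^{-p})$. This proves (4) for every $d$.

**Theorem 5** (Hyperbolic Spectrum)**.** *For the likelihood (3), with any $r>0$ and any proper conjugate prior, the restriction of $K$ to $\mathcal P^\perp$ has spectrum $[0,\sigma_*^2]$. The point $\sigma_*^2$ is not an eigenvalue of this restriction.*

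*Proof.* Let $\mathcal W$ consist of the vectors with $w_d=\mathrm i\xi$ for real $\xi\ne0$, and with real $w_i<-|\xi|$ for $i<d$. The functions $e_w$ span a dense subspace as in Theorem 4. By complex conjugation, it suffices to consider $\xi>0$.

For $0<t<e^{-\xi}$, define $h$ and $w'$, with $w_d'=\mathrm i\xi'$, by:

$$h=\sqrt{(1-te^{\xi})(1-te^{-\xi})},\qquad e^{\xi'}=\frac{1-te^{-\xi}}h,\qquad e^{-w_i'}=\frac{1-te^{w_i}}h.$$

Then $w'\in\mathcal W$. We claim that, for all $r,p>0$ and all $z$ as above:

$$\mathbb E\Big[\Big(\frac{\varphi(\theta)}{\varphi(\theta+w)}\Big)^{r}\Big]=\frac{\Gamma(r+p)}{\Gamma(r)\Gamma(p)}\int_0^{e^{-\xi}}t^{r-1}h^{p-1}e^{w'\cdot z}\,dt.\tag{17}$$

First let $d=1$, and set $\lambda_\pm=(p+1\pm\mathrm iz)/2$. The integrand on the left is:

$$e^{-r\xi}(2\cos\theta)^re^{\mathrm ir\theta}\big(1+e^{-2\xi}e^{2\mathrm i\theta}\big)^{-r}.$$

Expand the last factor binomially, and apply Cauchy's beta integral:

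$$\int_{-\pi/2}^{\pi/2}(2\cos\theta)^{s-1}e^{\mathrm i\lambda\theta}d\theta=\frac{\pi\,\Gamma(s)}{\Gamma\big(\frac{s+1+\lambda}2\big)\Gamma\big(\frac{s+1-\lambda}2\big)}\qquad(s>0,\ \lambda\in\mathbb C).$$

The left side of (17) becomes:

$$e^{-r\xi}\,\frac{\Gamma(r+p)\,\Gamma(\lambda_-)}{\Gamma(p)\,\Gamma(r+\lambda_-)}\ {}_2F_1\big(1-\lambda_+,\,r;\ r+\lambda_-;\ e^{-2\xi}\big).$$

On the right side, put $t=e^{-\xi}\tau$. Then $h^{p-1}e^{\mathrm i\xi'z}=(1-\tau)^{\lambda_--1}(1-e^{-2\xi}\tau)^{\lambda_+-1}$, and Euler's integral for ${}_2F_1$ gives the same expression.

For $d\ge2$, let $\ell=\cos(\theta_d+\mathrm i\xi)/\cos\theta_d$, so that $\operatorname{Re}\ell\ge1$. Summing over multi-indices $\nu\in\mathbb N^{d-1}$, we have:

$$\Big(\frac{\varphi(\theta)}{\varphi(\theta+w)}\Big)^{r}=(1-|u|)^r\sum_\nu\frac{\Gamma(r+|\nu|)}{\Gamma(r)\,\nu!}\,\ell^{-r-|\nu|}\prod_{i<d}(u_ie^{w_i})^{\nu_i}.$$

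The sum of the absolute values of the terms is at most one. Take the Dirichlet expectation in $u$. In $\theta_d$, apply the scalar case of (17) with parameters $(r+|\nu|,\,p+b)$. The gamma factors cancel to leave:

$$\frac{\Gamma(r+p)}{\Gamma(r)\Gamma(p)}\int_0^{e^{-\xi}}t^{r-1}h^{p+b-1}e^{\mathrm i\xi'z_d}\sum_\nu\prod_{i<d}\frac{\Gamma(z_i+\nu_i)}{\Gamma(z_i)\,\nu_i!}(te^{w_i})^{\nu_i}\,dt.$$

The sum equals $\prod_{i<d}(1-te^{w_i})^{-z_i}$, which proves (17). With $z=y+y_0$ and $p=r+a$, formula (17) expresses $Ke_w$ as a mixture of the functions $e_{w'}$ and defines $Q$.

To bound $Q$, change variables to $s=t/h$, which increases from $0$ to $\infty$. The definitions give:

$$\sinh\xi'=s\sinh\xi,\qquad\frac1h=\cosh\xi'+s\cosh\xi\ge1+s,\qquad\frac{ds}{dt}=\frac{\cosh\xi'}{h^2}.$$

Therefore:

$$t^{r-1}h^{p-1}\,dt=\frac{s^{r-1}h^{r+p}}{\cosh\xi'}\,ds\le\frac{s^{r-1}(1+s)^{-r-p}}{\cosh\xi'}\,ds.$$

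So $|Q|$ is dominated by drawing $s$ from the law of $B$ and applying the weight $|e^{w'\cdot y_0}|/\cosh\xi'\le1$. This completes the duality condition.

Take $\eta_d=\sinh|\xi|$ and $\eta_i=e^{-|\xi|}-e^{w_i}$ for $i<d$. These control $|w|$ when $\eta\le1/4$. We have $\eta_d'=s\eta_d$, and the weight is at most $(1+s^2\eta_d^2)^{-1/2}$. For $i<d$, we have $e^{-w_i'}=e^{\xi'}+s\eta_i$. Hence $\eta_i'\le s\eta_i$, and the weight is at most $(1+s\eta_i)^{-y_{0i}}$. These bounds give (10).

For scaling with $d\ge2$, take $S=Y_1$. Its transition law and its stationary law (16) are the same as in Theorem 4.

For $d=1$, take $S=Y$ and put $\varepsilon=\pi/2-\theta$. The posterior density of $\varepsilon$ is proportional to $e^{-z\varepsilon}(\sin\varepsilon)^{p-1}$ on $(0,\pi)$, so $z\varepsilon\to\gamma_p$ in distribution as $z\to+\infty$. Given $\theta$, the moment generating function of $\varepsilon Y'$ is $(\sin\varepsilon/\sin((1-\tau)\varepsilon))^r$ for $\tau$ near zero. It tends to $(1-\tau)^{-r}$ as $\varepsilon\to0$. Hence $Y'/y\to B$ in distribution.

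The base measure has density proportional to $|\Gamma((r+\mathrm iy)/2)|^2$ [Morris, 1982]. By Cauchy's integral, the density of $Y$ is therefore proportional to:

$$\frac{|\Gamma((r+\mathrm iy)/2)|^2}{|\Gamma((r+a+1+\mathrm i(y+y_0))/2)|^2}.$$

By Stirling's formula, this is asymptotic to a positive multiple of $y^{-a-1}$ as $y\to+\infty$. Theorem 3 completes the proof, and with it the proof of Theorem 1. ∎

## VII. Conclusion

We have determined the spectrum and the maximal correlation for every simple quadratic or Wishart likelihood with a proper conjugate prior. When $v\le0$, polynomials give the whole singular value decomposition, as in the Hermite, Laguerre, and Jacobi cases. When $v>0$, the operator is never compact. The admissible polynomials remain singular vectors, and the spectrum of $K$ on their orthogonal complement is exactly $[0,\sigma_*^2]$. The maximal correlation functions are affine when $a>2$, while for $a\le2$ the maximal correlation equals $\sigma_*$ and is not attained.

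We have not determined the spectral type inside the interval. In particular, we do not exclude non-polynomial eigenfunctions with eigenvalue strictly below $\sigma_*^2$.

## References

[Arista et al., 2024] Arista, J., Bisi, E., and O'Connell, N. (2024). Matsumoto–Yor and Dufresne type theorems for a random walk on positive definite matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 60(2).

[Avram et al., 2013] Avram, F., Leonenko, N. N., and Šuvak, N. (2013). On spectral analysis of heavy-tailed Kolmogorov–Pearson diffusions. *Markov Processes and Related Fields*, 19(2):249–298.

[Casalis, 1991] Casalis, M. (1991). Les familles exponentielles à variance quadratique homogène sont des lois de Wishart sur un cône symétrique. *Comptes Rendus de l'Académie des Sciences, Série I*, 312:537–540.

[Casalis, 1996] Casalis, M. (1996). The $2d+4$ simple quadratic natural exponential families on $\mathbb R^d$. *The Annals of Statistics*, 24(4):1828–1854.

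[Diaconis et al., 2008] Diaconis, P., Khare, K., and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science*, 23(2):151–178.

[Diaconis et al., 2010] Diaconis, P., Khare, K., and Saloff-Coste, L. (2010). Gibbs sampling, conjugate priors and coupling. *Sankhyā A*, 72(1):136–169.

[Diaconis and Ylvisaker, 1979] Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *The Annals of Statistics*, 7(2):269–281.

[Faraut and Korányi, 1994] Faraut, J. and Korányi, A. (1994). *Analysis on Symmetric Cones*. Oxford University Press.

[Jansen and Kurt, 2014] Jansen, S. and Kurt, N. (2014). On the notion(s) of duality for Markov processes. *Probability Surveys*, 11:59–120.

[Kalvoda and Šťovíček, 2016] Kalvoda, T. and Šťovíček, P. (2016). A family of explicitly diagonalizable weighted Hankel matrices generalizing the Hilbert matrix. *Linear and Multilinear Algebra*, 64(5):870–884.

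[Kesten, 1973] Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131:207–248.

[Khare and Zhou, 2009] Khare, K. and Zhou, H. (2009). Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *The Annals of Applied Probability*, 19(2):737–777.

[Letac, 2008] Letac, G. (2008). Comment: Lancaster probabilities and Gibbs sampling. *Statistical Science*, 23(2):187–191.

[Makur, n.d.] Makur, A. Maximal correlation functions: Hermite, Laguerre, and Jacobi. Report, Massachusetts Institute of Technology.

[Makur and Zheng, 2017] Makur, A. and Zheng, L. (2017). Polynomial singular value decompositions of a family of source-channel models. *IEEE Transactions on Information Theory*, 63(12):7716–7728.

[Morris, 1982] Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *The Annals of Statistics*, 10(1):65–80.

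[Rényi, 1959] Rényi, A. (1959). On measures of dependence. *Acta Mathematica Academiae Scientiarum Hungaricae*, 10(3-4):441–451.

[Shimeno, 1994] Shimeno, N. (1994). The Plancherel formula for spherical functions with a one-dimensional $K$-type on a simply connected simple Lie group of Hermitian type. *Journal of Functional Analysis*, 121(2):330–388.

[Yafaev, 2010] Yafaev, D. R. (2010). A commutator method for the diagonalization of Hankel operators. arXiv:1009.1391.

[Zhang, 2000] Zhang, G. (2000). Berezin transform on line bundles over bounded symmetric domains. *Journal of Lie Theory*, 10:111–126.
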